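# ON THE EXTENSION COMPLEXITY OF OPTIMAL LOTTERY MENUS FOR A UNIT-DEMAND BUYER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Diakonikolas, Orfanou, Paparas, Sun, and Yannakakis showed that an optimal menu for a unit-demand buyer with $n$ independent values may need exponentially many lotteries. Their instance nevertheless has an optimal menu described by $O(n)$ linear inequalities. We ask whether a short description of this kind always exists, and show that it does not, even when every distribution has support size 2. For infinitely many $n$ there is such an instance on which every linear program describing an exactly optimal menu has size $2^{\Omega(n/\log^2 n)}$, and every semidefinite program has size $2^{n^{\Omega(1)}}$. These bounds are unconditional. They follow from known bounds for polytopes and a reduction that embeds any set-partitioning polytope in all optimal menus of an instance. The same construction shows that, unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{P}^{\#\mathrm{P}}$, no randomized algorithm that always halts in polynomial time implements an exactly optimal mechanism for support size 2, even if all items but one share their high value. The earlier hardness theorem needed support size 3.

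**Key words.** lottery pricing, unit-demand buyer, menu complexity, extended formulations

**AMS subject classifications.** 68Q17, 91B03, 90C05

## 1. Introduction.

The usual measure of the complexity of a selling mechanism is its menu size, the number of options shown to the buyer [HN13]. This measure can overstate complexity, since a long list of options may follow a short rule. A lower bound on menu size therefore leaves open whether optimal mechanisms are hard to describe.

We study this issue in the setting of Chen et al. [CDO+22]. A seller has $n$ items and faces one unit-demand, quasi-linear buyer, whose values $v_1,\dots,v_n$ are independent and have known distributions with finite support. A *lottery* $(\mathbf q,t)$ has a price $t$ and delivers item $i$ with probability $q_i$, where $\sum_iq_i\le1$. A *menu* is a set of lotteries containing $(\mathbf 0,0)$. The buyer takes a lottery that maximizes $\mathbf v\cdot\mathbf q-t$, with ties resolved in the seller's favor. A menu is *optimal* if it attains the largest possible expected payment.

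Chen et al. give an instance with support size 2 on which every optimal menu has $\Omega(2^n)$ lotteries. On that instance, however, the seller need not list them. She can announce $O(n)$ linear inequalities, together with linear formulas for the allocation and the price, and let the buyer choose any feasible point. We give this description in Appendix A. Chen et al. also prove that optimal mechanisms are hard to compute for support size 3. This does not rule out short descriptions, which might simply be hard to find. Two questions arise:

- Description complexity: *Is some optimal menu always described by a small linear or semidefinite program?*
- Computational complexity: *Can an optimal mechanism be implemented efficiently when all supports have size 2?*

A *linear formulation of size $s$* of a set $M$ expresses $M$ as an affine image of the intersection of $\mathbb R^s_{\ge0}$ with an affine subspace. For a set containing no line, this amounts to a description by $s$ inequalities, with any number of auxiliary variables and equations. A *semidefinite formulation of size $s$* uses the cone of $s\times s$ positive semidefinite matrices instead. We write $\mathrm{xc}(M)$ and $\mathrm{xc}_{\mathrm{psd}}(M)$ for the smallest sizes, and allow arbitrary real coefficients.

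Replacing a finite menu by its convex hull does not change its revenue. So for support size 2 some optimal menu has a linear formulation of size $2^n+1$. Our main result is that the exponent cannot be improved by more than a factor of $O(\log^2 n)$.

**THEOREM 1.1.** *For infinitely many $n$ there is an instance of bit length polynomial in $n$, with $n$ independent distributions of support size 2, such that every optimal menu $M$ satisfies*
$$\mathrm{xc}(M)\ge 2^{\Omega(n/\log^2n)}\qquad\text{and}\qquad \mathrm{xc}_{\mathrm{psd}}(M)\ge 2^{n^{\Omega(1)}}.$$

This follows from a general reduction. For a 0/1 matrix $A$ with $m$ columns, let
$$P(A)=\mathrm{conv}\{\mathbf x\in\{0,1\}^m:A\mathbf x=\mathbf 1\}$$
be its set-partitioning polytope. Up to affine isomorphism, these include the perfect matching and independent set polytopes of all graphs.

**THEOREM 1.2.** *Let $k\ge2$, and let $A$ be a 0/1 matrix with at most $k$ rows, $k$ columns, and $k$ nonzero entries, such that $P(A)\ne\emptyset$. In time polynomial in $k$ one can construct an instance with $O(k\log k)$ independent distributions of support size 2 such that every optimal menu $M$ satisfies*
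$$\mathrm{xc}(M)\ge\mathrm{xc}(P(A))-2k-1\qquad\text{and}\qquad\mathrm{xc}_{\mathrm{psd}}(M)\ge\mathrm{xc}_{\mathrm{psd}}(P(A))-2k-1.$$

We turn to the second question. When all supports have size 2 and share their high value, item pricing is optimal and can be found in polynomial time [CDO+22, Theorem 1.2]. We show that one exceptional item makes the problem hard.

**THEOREM 1.3.** *Consider instances with independent distributions of support size 2 in which all items but one have the same high value. Unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{P}^{\#\mathrm{P}}$, no randomized algorithm $\mathcal A$ has both of the following properties.*

1. *$\mathcal A$ always halts in polynomial time.*
2. *Given such an instance $I$ and a valuation $\mathbf v$ in its support, $\mathcal A$ outputs an item (or none) and a payment, and $\mathbf v\mapsto\mathcal A(I,\mathbf v)$ is an optimal truthful and individually rational mechanism for $I$.*

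All three theorems concern exact optimality. Our instances use exponentially small probabilities and relative differences in value, and they give no lower bound for approximation within a constant or inverse-polynomial error.

### 1.1. Related work.

The closest work is [CDO+22]. Theorem 1.1 extends its menu size bound from lists to linear and semidefinite programs, with a smaller exponent. Theorem 1.3 has the same conclusion as Theorem 1.4 there, with support size 2 in place of 3. In contrast, optimal item prices for support size 2 can be computed in polynomial time [CDP+18]. For an additive buyer, hardness for support size 2 was proved by Daskalakis, Deckelbaum, and Tzamos [DDT14].

Other measures have been proposed to discount menus that are long but simple. Hart and Nisan [HN13] defined additive menu size, and Kothari et al. [KMS+19] count lotteries up to permutations of the items. The latter prove a quasi-polynomial bound for near-optimal revenue in our setting. For an additive buyer with independent values, exponential menu size can be needed at relative error $1/n$ [BGN17], while linear size suffices at any fixed error [LSX26]. The lower bound of [BGN17] also uses an instance with a short optimal rule, namely selling separately. We know of no earlier superpolynomial lower bound on formulations of optimal menus for independent values.

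The connection between formulations and factorizations of slack matrices is due to Yannakakis [Yan91], and its semidefinite version to [GPT13, FMP+15]. We use the polytope lower bounds of Göös, Jain, and Watson [GJW18] and of Lee, Raghavendra, and Steurer [LRS15] as black boxes. Encoding a polytope as a face of a knapsack polytope is standard [PV13, AT15]. Gopalan, Nisan, and Roughgarden [GNR18] give conditional barriers to describing the set of *all* feasible interim allocation rules, whereas we describe a single optimal menu. Their work links mechanism design to Chow parameters [Cho61], of which our numbers $\chi_i$ below are a biased version.

### 1.2. Ideas behind the proofs.

We start from an observation in [CDO+22, section 3]. If all items share their high value, the optimal utility is the linear function induced by the lottery sold to the lowest type. We add one item $\rho$, whose high value is close to the low values of the others. There are then two low types, who may buy different lotteries. When $\rho$ is high, the utility is the maximum of two linear functions.

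The first step is to prescribe these two functions. The expected maximum has a kink wherever they agree on some type. We arrange enough such ties to determine all coefficients up to scale, and choose the low values so that the optimum lies on all the kinks. Each tie that we need has bounded size, so the instance can be written down in polynomial time. On a subcube of types, the resulting utility is a constant plus a multiple of $\max\{0,\mathbf w\cdot\mathbf x-\theta\}$, for a knapsack constraint of our choice.

This function is simple, and the complexity comes from the lotteries that implement it. We perturb the high values slightly. The seller then prefers to deliver one particular item, and mixes in other items only to deter imitation by lower types. The cheapest deterrent solves a covering linear program. We show that it is a supporting hyperplane of the convex envelope of the utility, at a fractional point determined by the buyer's type. With $O(\log k)$ items per coordinate, these points reach every linear piece of the envelope. The pieces define the knapsack polytope, so its slack matrix appears among the slacks of the incentive constraints.

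For Theorem 1.3 we leave one coefficient unconstrained. Whether it is zero or positive at the optimum depends on a comparison with a weighted count of knapsack solutions. As in [CDO+22], an NP oracle can test whether an allocation probability is positive.

**Organization.** Section 2 reviews the standard linear program and the factorization theorem. Section 3 constructs the instances and characterizes their optimal solutions. Theorems 1.1 and 1.2 are proved in section 4, and Theorem 1.3 in section 5. Appendix A treats the instance of Chen et al.

## 2. Preliminaries.

### 2.1. The standard linear program.

All distributions have support size 2 from now on. A *type* is the set $S\subseteq[n]$ of items that have their high value, and $\mathbf v(S)$ is its valuation. We write $y(S)=\sum_{i\in S}y_i$, and $S+i$ for $S\cup\{i\}$. A vector indexed by a subset of the items is extended by zeros.

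Let $d_i>0$ be the difference between the two values of item $i$. We represent an allocation $\mathbf q$ by the vector $y$ with $y_i=d_iq_i$, and put $\mathrm{mass}(y)=\sum_iy_i/d_i$. The standard linear program [CDO+22, section 2.1] has a utility $u(S)\ge0$ and a vector $y^S\ge0$ of mass at most 1 for each type $S$. Its incentive constraints are
$$u(T)\ \ge\ u(S)+y^S(T)-y^S(S)\qquad\text{for all }S,T\subseteq[n].\tag{2.1}$$
The right side is the utility that $T$ gets from the lottery of $S$. The price of that lottery is its value to $S$ minus $u(S)$, and the objective is the expected price. The lotteries chosen from an optimal menu form an optimal solution of this program. So do the expected outcomes of an optimal mechanism.

**LEMMA 2.1.** *If $u$ is monotone and $y^S$ vanishes outside $S$, then the constraints (2.1) for $S$ are equivalent to*
$$y^S(R)\ge u(S)-u(S\setminus R)\qquad\text{for all }R\subseteq S.$$

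*Proof.* These are the constraints with $T\subseteq S$. For general $T$, use $y^S(T)=y^S(T\cap S)$ and $u(T)\ge u(T\cap S)$. ∎

### 2.2. Formulations and slack matrices.

The *nonnegative rank* of a matrix $F$ is the least $s$ for which $F_{ij}=\langle U_i,V_j\rangle$ with all $U_i,V_j\in\mathbb R^s_{\ge0}$. The *semidefinite rank* is defined in the same way with $s\times s$ positive semidefinite matrices. Neither increases on passing to a submatrix, and appending a nonnegative row increases each by at most 1. We recall the factorization theorem [Yan91, GPT13, FMP+15] in the form we need.

**LEMMA 2.2.** *Let $f_i$ be finitely many affine functions, let $z_j$ be finitely many points, and let $F_{ij}=f_i(z_j)$.*

1. *If all $z_j$ lie in $M$ and all $f_i$ are nonnegative on $M$, then $F$ has nonnegative rank at most $\mathrm{xc}(M)+1$.*
2. *If $P=\mathrm{conv}\{z_j\}=\{z:f_i(z)\ge0\text{ for all }i\}$, then $\mathrm{xc}(P)$ is at most the nonnegative rank of $F$.*

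*Both statements also hold for $\mathrm{xc}_{\mathrm{psd}}$ and the semidefinite rank.*

*Proof.* For part 1, write $M=\Phi(\mathcal K\cap\mathcal L)$, where $\mathcal K$ is the cone, $\mathcal L$ is an affine subspace, and $\Phi$ is affine. Replace $\mathcal K$ by its smallest face containing $\mathcal K\cap\mathcal L$. This is a cone of the same kind and no larger size, and $\mathcal L$ meets its relative interior. Conic duality gives $U_i\in\mathcal K$ and $\lambda_i\ge0$ with $f_i(\Phi(V))=\langle U_i,V\rangle+\lambda_i$ on $\mathcal K\cap\mathcal L$. Evaluate this at preimages of the $z_j$.

For part 2, take a factorization over $\mathcal K$. Then $P$ is the set of $z$ for which some $V\in\mathcal K$ satisfies $f_i(z)=\langle U_i,V\rangle$ for all $i$. Since $P$ is bounded, these equations determine $z$ as an affine function of $V$. ∎

The *incentive slack matrix* of a feasible solution has a row for each $T$ and a column for each $S$, and its entries are the slacks in (2.1). For an optimal menu $M$, each function $(\mathbf q,t)\mapsto u(T)-\mathbf v(T)\cdot\mathbf q+t$ is nonnegative on $M$. Part 1 therefore gives the following.

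**COROLLARY 2.3.** *If $M$ is an optimal menu, then some optimal solution has an incentive slack matrix of nonnegative rank at most $\mathrm{xc}(M)+1$ and semidefinite rank at most $\mathrm{xc}_{\mathrm{psd}}(M)+1$.*

## 3. Instances with a prescribed utility function.

The items of our instances form a set $J$ of size $N=n-3$, together with three special items $\sigma,\tau,\rho$. We put $H=J\cup\{\sigma,\tau\}$. The result of this section is Theorem 3.6.

### 3.1. Weight systems.

A *weight system* assigns an integer $g_i$ to each $i\in H$. Writing $G=g_\sigma$, we require that $1\le g_i\le G$ for $i\in J$, that $0\le g_\tau\le G$, and that at least 50 items of $J$ have weight $G$. In particular $n\ge53$. Let $\hat g_i=g_i$ for $i\in J$ and $\hat g_i=-g_i$ for $i\in\{\sigma,\tau\}$. Let $H^+=\{i\in H:g_i>0\}$.

A *tie* is a set $Z\subseteq H^+$ with $\hat g(Z)=0$. It is *short* if $|Z\cap J|\le3$. The system is *rigid* if every vector in $\mathbb R^{H^+}$ that sums to zero on all short ties is a multiple of $\hat g$.

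An *addition chain* is a finite set of positive integers that contains 1, and in which every other element is a sum of two elements, possibly equal.

**LEMMA 3.1.** *Let $E$ be an addition chain with largest element $G\ge2$, and let $E'=E\setminus\{G\}$. Let $g_\sigma=G$ and $g_\tau\in E'\cup\{0\}$. Form $J$ from any list of items with weights in $E'$ by adding 50 items of weight $G$ and, for each $e\in E'$, two items of weight $e$ and one item $\bar e$ of weight $G-e$. The resulting weight system is rigid.*

*Proof.* Let $z$ sum to zero on all short ties. After subtracting a multiple of $\hat g$ we have $z_\sigma=0$, and we must show $z=0$.

For $e\in E'$ put $f(e)=-z_{\bar e}$, and put $f(G)=0$. Let $i$ be a listed item of weight $e$, or one of the two added for $e$. The tie $\{i,\bar e,\sigma\}$ gives $z_i=f(e)$. Now suppose that $e=e'+e''$ in $E$. Two distinct added items of weights $e'$ and $e''$ form a tie with $\sigma$ and $\bar e$, where $\bar e$ is omitted if $e=G$. Hence $f(e)=f(e')+f(e'')$.

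By induction $f(e)=ef(1)$ on $E$, and $f(G)=0$ gives $f=0$. Each item of weight $G$ forms a tie with $\sigma$. If $g_\tau>0$, then $\tau$ forms a tie with an item of weight $g_\tau$. So $z=0$. ∎

### 3.2. The instance.

Fix a rigid weight system, and set
$$p=n^{-2n},\qquad \epsilon=p^n/G,\qquad \eta=5(np)^4,\qquad \mu=1+12p,\qquad b=1+2/\epsilon .$$
Each item of $J$ is high with probability $p/(1+p)$, and each special item with probability $1/2$. The probability of a type $S$ is thus proportional to $\omega(S)=p^{|S\cap J|}$, and $\sum_S\omega(S)=8(1+p)^N\le9$.

For $Z\subseteq H$, let $\alpha(Z)$ be 1 if $\hat g(Z)>0$, be $1/2$ if $Z$ is a tie, and be 0 otherwise. For $i\in H$ let
$$\psi_i=\sum_{Z\subseteq H:\,i\in Z}\omega(Z),\qquad \chi_i=\sum_{Z\subseteq H:\,i\in Z}\omega(Z)\alpha(Z).$$

The instance depends on two more rational vectors:

- a *cost vector* $c\in[0,1]^n$ with $c_\rho=1/2$;
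- an *estimate* $\xi\in\mathbb Q^H$ with $|\xi_i-\chi_i|\le\eta$ for all $i\in H$.

Let $\tilde\chi_i$ be the part of the sum $\chi_i$ with $|Z\cap J|\le3$. The omitted terms total at most $4\sum_{j\ge4}(Np)^j\le\eta$. So $\tilde\chi$ is an estimate, and it is computable in polynomial time.

Define
$$d_i=\frac{\mu}{1+\psi_i+\xi_i}\ \ (i\in J),\qquad d_i=\frac1{1+\psi_i-\xi_i}\ \ (i\in\{\sigma,\tau\}),\qquad d_\rho=\frac2\epsilon .$$
Item $i$ has high value $b-\epsilon c_id_i$, and its low value is smaller by $d_i$. In particular, $\rho$ has support $\{0,b-1\}$. We call this instance $I(g,c,\xi)$. It is computable in polynomial time from $g$, $c$, and $\xi$.

We will also need the numbers
$$\beta_i=1+\psi_i-\xi_i-\frac1{d_i}\ \ (i\in J),\qquad \beta_i=1+\psi_i+\xi_i-\frac\mu{d_i}\ \ (i\in\{\sigma,\tau\}).$$

**LEMMA 3.2.** *We have $1\le d_i\le2$ for $i\in J$, and $1/4\le d_i\le2$ for $i\in\{\sigma,\tau\}$. Moreover, $\beta_i\ge p$ for all $i\in H$.*

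*Proof.* Note that $0\le\chi_i\le\psi_i$. For $i\in J$ we have $\psi_i=4p(1+p)^{N-1}$. So $0\le\psi_i+\xi_i\le10p$, which bounds $d_i$. Also
$$\beta_i\ge1-\eta-(1+10p)/\mu=2p/\mu-\eta\ge p.$$

For $i\in\{\sigma,\tau\}$ we have $\psi_i=2(1+p)^N$. So $1-\eta\le1+\psi_i-\xi_i\le4$, which bounds $d_i$. Each of the 50 or more pairs formed by $i$ and an item of $J$ of weight $G$ has $\alpha\ge1/2$. Hence $\chi_i\ge25p$, and
$$\beta_i=2\xi_i-12p(1+\psi_i-\xi_i)\ge50p-2\eta-48p\ge p.\qquad∎$$

The *waste* of an allocation $y$ at type $S$ is $b$ minus its value to $S$, that is,
$$W_S(y)=b\,(1-\mathrm{mass}(y))+\epsilon\,c\cdot y+y([n]\setminus S).\tag{3.1}$$
All three terms are nonnegative. Type $S$ pays $b-u(S)-W_S(y^S)$. So the optimal solutions are the feasible solutions that minimize
$$\mathrm{Loss}=\sum_S\omega(S)\big(u(S)+W_S(y^S)\big).$$

We now define the intended utility function. Let $\kappa=1/\sum_{i\in J}(g_i/d_i)$. By Lemma 3.2,
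$$\frac1{nG}\le\kappa\le\frac1{25G}.\tag{3.2}$$
Let $X^*$ equal $\kappa g$ on $J$, and let $Y^*$ equal $\kappa g$ on $\{\sigma,\tau\}$, both being zero elsewhere. Then $\mathrm{mass}(X^*)=1$ and $\mathrm{mass}(Y^*)\le8\kappa G<1/3$. Put
$$u^*(S)=\begin{cases}X^*(S)&\text{if }\rho\notin S,\\ \max\{X^*(S),Y^*(S)\}&\text{if }\rho\in S.\end{cases}$$
This function is monotone, with values in $[0,2]$.

### 3.3. Waste at the upper types.

We call $S$ an *upper type* if $S\cap H\neq\emptyset$. The only other types are $\emptyset$ and $\{\rho\}$. A vector $y\ge0$ of mass at most 1 is *admissible at $S$* if it satisfies the constraints (2.1) for $S$ with $u=u^*$. The next lemma shows that moving away from $u^*$ saves very little waste.

**LEMMA 3.3.** *Every upper type $S$ has an admissible vector, and the minimum waste $W_S^*$ of such a vector is at most $5\epsilon$. If a feasible solution has $\|u-u^*\|_\infty\le\Delta$, then*
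$$W_S(y^S)\ge W_S^*-160n^2G\epsilon\Delta .$$

*Proof.* We consider two cases.

*Case 1: $J\subseteq S$.* Since $J$ has 50 items of weight $G$, the function $u^*$ agrees with $X^*$ at $S$ and at $S\setminus\{i\}$ for every $i\in J$. So $X^*$ is admissible, and its waste is $\epsilon\,c\cdot X^*\le2\epsilon$. By (2.1), $y_i^S\ge X_i^*-2\Delta$ for $i\in J$. Thus $W_S(y^S)\ge\epsilon\,c\cdot X^*-2n\epsilon\Delta$, which suffices.

*Case 2: $J\not\subseteq S$.* We first construct a strictly admissible vector $y^0$. Choose $V\in\{X^*,Y^*\}$ with $V(S)=u^*(S)$, taking $V=X^*$ if $\rho\notin S$. The restriction of $V$ to $S$ has mass at most $1-\kappa/2$. Let $\zeta=\kappa/(16n)$. To this restriction add $\zeta$ in each coordinate of $S\cap H$, and add 3 in coordinate $\rho$ if $\rho\in S$. The added mass is at most $4n\zeta+3\epsilon/2\le\kappa/2$. Finally, raise one coordinate in $S\cap H$ until the mass is 1.

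The resulting vector $y^0$ has $y^0(H)\le2$, so its waste is at most $5\epsilon$. For nonempty $R\subseteq S$,
$$y^0(R)\ge u^*(S)-u^*(S\setminus R)+\zeta .$$
If $\rho\in R$, this holds because $u^*\le2$. Otherwise it holds because $u^*(S\setminus R)\ge V(S\setminus R)$.

Next, obtain $\bar y$ from $y^S$ by setting the coordinates outside $S$ to zero and raising one coordinate in $S\cap H$ until the mass is 1. That item is worth at least $b-2\epsilon$ to $S$, while items outside $S$ are worth at most $b-1/4$. So $W_S(\bar y)\le W_S(y^S)$. By (2.1),
$$\bar y(R)\ge u^*(S)-u^*(S\setminus R)-2\Delta\qquad\text{for }R\subseteq S.$$

Let $\lambda=2\Delta/(2\Delta+\zeta)$. By Lemma 2.1, $(1-\lambda)\bar y+\lambda y^0$ is admissible. Hence
$$W_S^*\le W_S(y^S)+5\epsilon\lambda\le W_S(y^S)+160n\epsilon\Delta/\kappa,$$
and (3.2) completes the proof. ∎

We define the *reference solution* as follows. Its utility is $u^*$. Each upper type receives an admissible vector of minimum waste. Type $\emptyset$ receives $X^*$. Type $\{\rho\}$ receives $Y^*$, with all remaining mass on $\rho$.

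This solution is feasible. The constraints for $\emptyset$ say $u^*(T)\ge X^*(T)$. The constraints for $\{\rho\}$ say $u^*(T)\ge Y^*(T)$ when $\rho\in T$, and have a negative right side otherwise. We denote its loss by $\mathrm{Loss}^*$.

### 3.4. Characterization of optimal solutions.

Consider any feasible solution. Let $X$ and $Y$ be the restrictions of $y^\emptyset$ and $y^{\{\rho\}}$ to $H$. Define
$$r(S)=\begin{cases}u(S)-X(S)&\text{if }\rho\notin S,\\ u(S)-\max\{X(S),Y(S)\}&\text{if }\rho\in S.\end{cases}$$
The constraints (2.1) for $\emptyset$ and $\{\rho\}$, together with $u\ge0$, give $r(S)\ge0$. For $Z\subseteq H$ define
$$\gamma(Z)=\max\{X(Z),Y(Z)\}-\alpha(Z)X(Z)-(1-\alpha(Z))Y(Z)\ \ge\ 0.$$
Finally, let
$$\Gamma=\sum_S\omega(S)r(S)+\sum_{Z\subseteq H}\omega(Z)\gamma(Z)+\big(1-\mathrm{mass}(X)\big)+\sum_{i\in J}\beta_iY_i+\beta_\sigma X_\sigma+\beta_\tau X_\tau,$$
$$\Lambda(X,Y)=\sum_{i\in H}\big((\chi_i-\xi_i)(X_i-Y_i)+\epsilon c_i(X_i+Y_i)\big).$$
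Every term of $\Gamma$ is nonnegative, and $\Gamma=0$ for the reference solution.

**LEMMA 3.4.** *Every feasible solution satisfies*
$$\mathrm{Loss}\ \ge\ 1+\mu+\Gamma+\Lambda(X,Y)+\sum_{S\text{ upper}}\omega(S)W_S(y^S).$$
*Equality holds if both $X$ and $y^{\{\rho\}}$ have mass 1.*

*Proof.* Item $\rho$ is worth 0 to type $\emptyset$ and $b-1$ to type $\{\rho\}$. Since $b\ge\mu+1$, we get
$$W_\emptyset(y^\emptyset)\ge(\mu+1)(1-\mathrm{mass}(X))+X(H)+\epsilon\,c\cdot X,$$
$$W_{\{\rho\}}(y^{\{\rho\}})\ge1-\mathrm{mass}(Y)+Y(H)+\epsilon\,c\cdot Y,$$
with equality in the stated case. Pairing the types $Z$ and $Z+\rho$ gives
$$\sum_S\omega(S)u(S)=\sum_S\omega(S)r(S)+\sum_{Z\subseteq H}\omega(Z)\gamma(Z)+\sum_{i\in H}\big((\psi_i+\chi_i)X_i+(\psi_i-\chi_i)Y_i\big).$$

Add the three relations, and set aside $1+\mu$, $\Lambda(X,Y)$, and the first three terms of $\Gamma$. What remains is
$$\sum_{i\in H}\Big(1+\psi_i+\xi_i-\frac\mu{d_i}\Big)X_i+\sum_{i\in H}\Big(1+\psi_i-\xi_i-\frac1{d_i}\Big)Y_i .$$
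By the definitions of $d_i$ and $\beta_i$, this equals the rest of $\Gamma$. ∎

Rigidity turns a bound on $\Gamma$ into a bound on the distance from $(X^*,Y^*)$.

**LEMMA 3.5.** *Let $\delta=n^n\Gamma/p^3$. Then $|X_i-X_i^*|\le\delta$ for $i\in H$, and $|Y_i-Y_i^*|\le\delta$ for $i\in H^+$.*

*Proof.* Put $\nu=\Gamma/p^3$. By Lemma 3.2, the numbers $X_\sigma$, $X_\tau$, $Y_i$ for $i\in J$, and $1-\mathrm{mass}(X)$ all lie in $[0,\nu]$. A short tie $Z$ has $\omega(Z)\ge p^3$ and $\gamma(Z)=|X(Z)-Y(Z)|/2$. So $|X(Z)-Y(Z)|\le2\nu$.

Choose $\kappa'$ so that $z=X-Y-\kappa'\hat g$ has $z_\sigma=0$. Then $|z(Z)|\le2\nu$ on all short ties. By rigidity, the incidence matrix of the short ties has full column rank on $H^+\setminus\{\sigma\}$. Cramer's rule on a nonsingular square 0/1 submatrix gives $|z_i|\le2\,n!\,\nu$ for $i\in H^+$. Therefore
$$|X_i-\kappa'g_i|\le3\,n!\,\nu\ \ (i\in J),\qquad |Y_i-\kappa'g_i|\le3\,n!\,\nu\ \ (i\in H^+\setminus J).$$

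Comparing $\kappa'/\kappa=\sum_{i\in J}\kappa'g_i/d_i$ with $\mathrm{mass}(X)$, we obtain
$$|\kappa'/\kappa-1|\le3n\cdot n!\,\nu+9\nu\le4n\cdot n!\,\nu .$$
Since $\kappa g_i\le1/25$, replacing $\kappa'$ by $\kappa$ above leaves errors of at most $(3+4n/25)\,n!\,\nu\le n^n\nu$. ∎

**THEOREM 3.6.** *Let $g$ be rigid. Every optimal solution for $I(g,c,\xi)$ has the following properties.*

1. *If $g_\tau>0$, then $u=u^*$, and each upper type receives an admissible vector of minimum waste.*
2. *If $g_\tau=0$ and $\xi_\tau\ge\chi_\tau+p^{N+1}$, then $Y_\tau=0$.*
3. *If $g_\tau=0$ and $\xi_\tau\le\chi_\tau-p^{N+1}$, then $Y_\tau>0$.*

*Proof.* Consider any feasible solution. Put $Y^\circ=Y_\tau$ if $g_\tau=0$, and $Y^\circ=0$ otherwise. By Lemma 3.5,
$$\Lambda(X,Y)-\Lambda(X^*,Y^*)\ge(\xi_\tau-\chi_\tau)Y^\circ-2n(\eta+\epsilon)\delta,$$
where $2n(\eta+\epsilon)\delta\le12n^{5-n}\Gamma\le\Gamma/4$. Since $r(S)\le\Gamma/p^N$, we also have
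$$\Delta:=\|u-u^*\|_\infty\le\Gamma/p^N+n\delta+Y^\circ\le2\Gamma/p^N+Y^\circ .$$
By Lemma 3.3, the weighted waste of the upper types is below that of the reference solution by at most
$$9\cdot160n^2G\epsilon\Delta\le p^{N+2}\Delta\le\Gamma/4+p^{N+2}Y^\circ .$$
Lemma 3.4 holds with equality for the reference solution. It follows that
$$\mathrm{Loss}-\mathrm{Loss}^*\ \ge\ \Gamma/2+(\xi_\tau-\chi_\tau-p^{N+2})\,Y^\circ.\tag{3.3}$$

For an optimal solution the left side is at most 0. This proves part 2. In part 1 it gives $\Gamma=0$, and hence $\Delta=0$. Once $u=u^*$ is fixed, the program separates over the vectors $y^S$, so each of them minimizes waste.

For part 3, (3.3) shows that every feasible solution with $Y_\tau=0$ has loss at least $\mathrm{Loss}^*$. It remains to find a better solution. Keep the instance fixed, and repeat the construction of section 3.3 with $Y^*_\tau$ changed from 0 to $\kappa$. That construction uses only the bounds $0\le Y_\tau^*\le\kappa G$ on this entry. It therefore gives a feasible solution in which each upper type has waste at most $5\epsilon$.

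This solution has $\Gamma=0$. To see this, we need only check $\gamma(Z)$ for $Z\ni\tau$. There $X(Z)-Y(Z)=\kappa(\hat g(Z)-1)$, which is nonnegative if $\alpha(Z)=1$ and negative if $\alpha(Z)=0$. No such $Z$ is a tie, since $\tau\notin H^+$. By the equality case of Lemma 3.4, the loss is at most
$$\mathrm{Loss}^*+\kappa(\xi_\tau-\chi_\tau+\epsilon)+45\epsilon\ \le\ \mathrm{Loss}^*-\frac{p^{N+1}}{nG}+\frac{46p^{N+3}}G\ <\ \mathrm{Loss}^*.\qquad∎$$

## 4. Embedding a polytope in every optimal menu.

Let $A$ be as in Theorem 1.2, with $m\le k$ columns. Put $K=\lceil\log_2m\rceil$, $L=2^K+1$, and $Q=2^{K+1}$. Numbering the rows of $A$ from 0, define
$$w_i=\sum_jA_{ji}Q^j,\qquad\theta=\sum_jQ^j,\qquad\varphi(\mathbf x)=\max\{0,\mathbf w\cdot\mathbf x-\theta\}\quad\text{for }\mathbf x\in\{0,1\}^m.$$
Since $Q>m$, a 0/1 vector satisfies $\mathbf w\cdot\mathbf x=\theta$ if and only if $A\mathbf x=\mathbf 1$.

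A *piece* is an affine function $\ell$ with $\ell\le\varphi$ on $\{0,1\}^m$, and with equality at $m+1$ affinely independent points of $\{0,1\}^m$. There are finitely many pieces. They correspond to the nonvertical facets of $\mathrm{conv}\{(\mathbf x,z):\mathbf x\in\{0,1\}^m,\ z\ge\varphi(\mathbf x)\}$. So their maximum on $[0,1]^m$ is the convex envelope of $\varphi$.

**LEMMA 4.1.** *$P(A)$ is the set of $\mathbf x\in[0,1]^m$ with $\mathbf w\cdot\mathbf x=\theta$ and $\ell(\mathbf x)\le0$ for every piece $\ell$.*

*Proof.* The vertices of $P(A)$ satisfy these conditions. Conversely, the conditions make the envelope vanish at $\mathbf x$. So $\mathbf x$ is a convex combination of 0/1 points $\mathbf z$ with $\mathbf w\cdot\mathbf z\le\theta$. As $\mathbf w\cdot\mathbf x=\theta$, all points used satisfy $\mathbf w\cdot\mathbf z=\theta$. ∎

### 4.1. Choices of parameters.

Let $U=\theta+\sum_iw_i$, and let $B$ be the least power of 2 that is at least $4QU(m+2)!$. By Cramer's rule, the coefficients of a piece have absolute value at most $(m+1)!\,U\le B/4$. The same bound gives
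$$|\ell(\mathbf x)|\le B/4\quad\text{and}\quad|\mathbf w\cdot\mathbf x-\theta|\le B/4\qquad\text{for }\mathbf x\in[0,Q]^m.\tag{4.1}$$

We create a *coding item* $e=(i,j,a)$ for each $i\in[m]$, $0\le j\le K$, and $a\in\{0,1\}$. We call $i$ its *group* and $a$ its *label*. Its weight, its *share* $\pi_e$, and its cost are
$$g_e=BQ^i+aw_i,\qquad \pi_e=\begin{cases}1/L&\text{if }j=0,\\ 2^{j-1}/L&\text{if }j\ge1,\end{cases}\qquad c_e=1-\frac{\pi_e}2 .$$
Let $g_\tau=\Theta:=\theta+\sum_{i\in[m]}BQ^i$. Let $G$ be the least power of 2 exceeding both $\Theta$ and the total weight of the coding items. Then $\log G=O(k\log k)$.

Let $E$ consist of the powers of 2 up to $G$, together with the partial sums of the binary expansions of $\Theta$ and of the numbers $BQ^i+w_i$. These expansions have $O(k)$ ones in total. So $E$ is an addition chain of size $O(k\log k)$. Lemma 3.1 completes the coding items to a rigid weight system with $n=O(k\log k)$.

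Set $c_\sigma=c_\rho=1/2$. Give cost 0 to $\tau$ and to the items added by Lemma 3.1. Our instance is $I=I(g,c,\tilde\chi)$, which is computable in time polynomial in $k$.

For a set $T$ of coding items, let $n_i(T)$ count its items in group $i$, and let $x_i(T)$ count those among them with label 1. Then
$$g(T)-\Theta=h(T)+\mathbf w\cdot\mathbf x(T)-\theta,\qquad\text{where }h(T)=\sum_{i\in[m]}(n_i(T)-1)BQ^i.\tag{4.2}$$
We call $T$ a *transversal* if $n_i(T)=1$ for all $i$. For every $T$ we have
$$u^*(T+\tau+\rho)=\kappa\max\{g(T),\Theta\},\tag{4.3}$$
and for a transversal this equals $\kappa(\Theta+\varphi(\mathbf x(T)))$. We represent $\mathbf x\in\{0,1\}^m$ by the type
$$T_{\mathbf x}=\{(i,0,x_i):i\in[m]\}\cup\{\tau,\rho\}.$$

### 4.2. A lottery for each piece.

**LEMMA 4.2.** *For every piece $\ell$ there is a type $S$ with the following property. In every optimal solution for $I$, and for every $\mathbf x\in\{0,1\}^m$, the slack of (2.1) for the pair $(S,T_{\mathbf x})$ equals $\kappa(\varphi(\mathbf x)-\ell(\mathbf x))$.*

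*Proof.* We choose $S$, bound its waste from below, and show that the bound is attained. The lemma then follows from the conditions for equality.

*Step 1: The type.* Since $L\ge m+1$, we can list $L$ points of $\{0,1\}^m$ at which $\ell=\varphi$, allowing repetitions, so that $m+1$ of them are affinely independent. No coordinate is constant on this list. So the number of listed points with $x_i=1$ lies between 1 and $2^K$. Write this number as $1+\sum_{j=1}^Ka_{ij}2^{j-1}$, with $a_{ij}\in\{0,1\}$. Let
$$C=\{(i,0,0),(i,0,1):i\in[m]\}\cup\{(i,j,a_{ij}):i\in[m],\ j\in[K]\},\qquad S=C\cup\{\sigma,\tau,\rho\}.$$
As $g(C)<G$, we have $u^*(S)=\kappa(G+\Theta)\le2\kappa G$.

The shares of the items of $C$ in group $i$ sum to 1. The shares of those with label 1 sum to the fraction of listed points with $x_i=1$. Define a random transversal $\mathbf T\subseteq C$ as follows. Draw $\mathbf x$ uniformly from the list. Then, independently for each $i$, pick an item of $C$ in group $i$ with label $x_i$, with probability proportional to its share. We get $\Pr[e\in\mathbf T]=\pi_e$ for all $e\in C$. Moreover, for every listed $\mathbf x$, the event $\mathbf T+\tau+\rho=T_{\mathbf x}$ has positive probability.

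*Step 2: A lower bound on the waste.* Let $y$ be admissible at $S$. By (3.1) and the choice of costs,
$$\begin{aligned}\frac2\epsilon W_S(y)&\ge y_\sigma+y_\rho+\sum_{e\in C}(2-\pi_e)y_e\\ &=y(C+\rho)+\mathbb E\big[y((C\setminus\mathbf T)+\sigma)\big]\\ &\ge u^*(S)+\mathbb E\big[u^*(S)-u^*(\mathbf T+\tau+\rho)\big].\end{aligned}\tag{4.4}$$
The last step uses (2.1) against the type $\{\sigma,\tau\}$, whose utility is 0, and against the types $\mathbf T+\tau+\rho$.

*Step 3: The bound is attained.* For $T\subseteq C$ let $f(T)=\Theta+h(T)/2+\ell(\mathbf x(T))$. We claim that
$$f(T)\le\max\{g(T),\Theta\},\tag{4.5}$$
with equality for every possible value of $\mathbf T$.

For a transversal this says $\ell\le\varphi$, with equality on the list. Suppose that $T$ is not a transversal. Since $|n_i(T)-1|\le K+1<Q$ for all $i$, the number $h(T)$ is a nonzero multiple of $B$. If $h(T)\le-B$, then $f(T)\le\Theta$ by (4.1). If $h(T)\ge B$, then $g(T)-f(T)\ge B/2-B/4-B/4=0$ by (4.1) and (4.2). This proves the claim.

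We can write $f(T)=f(\emptyset)+\sum_{e\in T}f_e$. Here $f_e=BQ^i/2+a\ell_i$ for $e=(i,j,a)$, where $\ell_i$ is the coefficient of $x_i$ in $\ell$. Thus $0\le f_e\le g_e$. It follows from (4.5) and its equality case that $\Theta\le f(C)\le G$.

Define a vector $y$ supported on $S$ by
$$y_e=\kappa f_e\ \ (e\in C),\qquad y_\sigma=u^*(S)-\kappa f(C),\qquad y_\rho=u^*(S)-y(C),$$
with $y_\tau$ chosen so that the mass is 1. We have $y(C)\le\kappa G$, and both $y_\sigma$ and $y_\rho$ lie in $[0,2\kappa G]$. So the masses on $C$, $\sigma$, and $\rho$ are at most $\kappa G$, $8\kappa G$, and $\kappa G$. Their sum is at most $2/5$ by (3.2). Hence $y_\tau\ge3/20>2/25\ge u^*(S)$.

To show that $y$ is admissible, we check the condition of Lemma 2.1 for each $R\subseteq S$.

- If $\tau\in R$, then $y(R)\ge u^*(S)$.
- If $\rho\in R$, then $y(R)\ge u^*(S)-y(C\setminus R)\ge u^*(S)-\kappa g(C\setminus R)=u^*(S)-u^*(S\setminus R)$.
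- If $R=(C\setminus T)+\sigma$ with $T\subseteq C$, then $y(R)=u^*(S)-\kappa f(T)\ge u^*(S)-u^*(S\setminus R)$, by (4.3) and (4.5).
- If $R\subseteq C$, then $u^*(S\setminus R)=u^*(S)$.

For this $y$ both inequalities in (4.4) are equalities.

*Step 4: The optimal lottery.* By Theorem 3.6, an optimal solution has $u=u^*$, and $y^S$ has minimum waste. So (4.4) is tight for $y^S$. In particular, (2.1) is tight against $T_{\mathbf x}$ for every listed $\mathbf x$.

The quantity $u^*(S)+y^S(T_{\mathbf x})-y^S(S)$ is an affine function of $\mathbf x$. It equals $\kappa(\Theta+\ell(\mathbf x))$ at $m+1$ affinely independent points, and hence everywhere. Subtracting it from $u^*(T_{\mathbf x})=\kappa(\Theta+\varphi(\mathbf x))$ proves the lemma. ∎

### 4.3. Lower bounds on formulations.

*Proof of Theorem 1.2.* Let $M$ be an optimal menu for $I$, and take the solution given by Corollary 2.3. The function $\varphi$ vanishes at the vertices of $P(A)$. By Lemma 4.2, the incentive slack matrix therefore contains the matrix with entries $-\kappa\ell(\mathbf x)$, indexed by the vertices $\mathbf x$ of $P(A)$ and the pieces $\ell$. So the matrix $(-\ell(\mathbf x))$ has nonnegative rank at most $\mathrm{xc}(M)+1$.

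By Lemma 4.1, we obtain a full slack matrix of $P(A)$ by appending the slacks of the $2m$ inequalities $0\le x_i\le1$ and of the equation $\mathbf w\cdot\mathbf x=\theta$. The slacks of the equation are zero. Part 2 of Lemma 2.2 gives $\mathrm{xc}(P(A))\le\mathrm{xc}(M)+1+2m$. The semidefinite case is identical. ∎

*Proof of Theorem 1.1.* We use two known results on independent set polytopes.

- For infinitely many $k$ there is a $k$-vertex graph, of degree bounded by an absolute constant, whose independent set polytope has $\mathrm{xc}\ge2^{\Omega(k/\log k)}$ [GJW18, Theorem 1 and the remark following it].
- For all large $k'$ there is a $k'$-vertex graph whose independent set polytope has $\mathrm{xc}_{\mathrm{psd}}\ge2^{(k')^{\Omega(1)}}$ [LRS15].

Take the disjoint union of these graphs with $k'=\lfloor\sqrt k\rfloor$. It has $O(k)$ vertices and edges. Introduce a variable for each vertex and each edge. Let $A\mathbf x=\mathbf 1$ consist of the equations $x_i+x_j+x_{ij}=1$, one for each edge $ij$.

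Then $A$ has $O(k)$ rows, columns, and nonzero entries, and $P(A)$ projects onto both independent set polytopes. A projection does not increase $\mathrm{xc}$ or $\mathrm{xc}_{\mathrm{psd}}$. Theorem 1.2 gives an instance with $k\le n\le O(k\log k)$, and both bounds follow. ∎

We close the section with two remarks. First, better bounds for polytopes transfer directly. A recent preprint [Ope26] gives a semidefinite lower bound of $2^{\Omega(k)}$ for the perfect matching polytope of $K_k$. With that result, Theorem 1.2 yields instances with $\mathrm{xc}_{\mathrm{psd}}(M)\ge2^{\Omega(\sqrt{n/\log n})}$. Likewise, a bound of $2^{\Omega(k)}$ for independent set polytopes of sparse graphs yields $2^{\Omega(n/\log n)}$; see [Exp26] for recent work on such bounds. Our theorems do not rely on these preprints.

Second, the proof bounds the rank of the incentive slack matrix, so it also applies to descriptions of the buyer's utility. Suppose that an input-convex ReLU network with $s$ hidden units computes the utility function of an optimal menu on $\mathbb R^n_{\ge0}$. The epigraph of this function has a linear formulation of size $O(s+n)$ [AXK17, HL24]. Apply part 1 of Lemma 2.2 to the epigraph, with the points $(\mathbf v(T),u(T))$ and the functions $(\mathbf v,z)\mapsto z-\mathbf v\cdot\mathbf q+t$ for the chosen lotteries $(\mathbf q,t)$. The resulting matrix is the transpose of the incentive slack matrix. So $s\ge2^{\Omega(n/\log^2n)}$ on the instances of Theorem 1.1.

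## 5. Hardness with support size 2.

Suppose that an algorithm $\mathcal A$ has both properties in Theorem 1.3. For a weight system, let $C_k$ be the number of $k$-element sets $Z\subseteq J$ with $g(Z)>G$.

**LEMMA 5.1.** *Given a rigid weight system with $g_\tau=0$, the numbers $C_k$ can be computed in polynomial time with an NP oracle.*

*Proof.* Set $c_i=0$ for all $i\in H$. Then every item except $\rho$ has high value $b$, so $\mathcal A$ applies to $I(g,c,\xi)$. Since $\mathcal A$ always halts in polynomial time, it is an NP question whether some run of $\mathcal A$ gives item $\tau$ to type $\{\rho\}$. This is the question whether $Y_\tau>0$ in the optimal solution that $\mathcal A$ implements.

The number $\chi_\tau$ is an integer multiple of $p^N$ in the interval $[\tilde\chi_\tau,\tilde\chi_\tau+\eta]$. Take $\xi_i=\tilde\chi_i$ for $i\ne\tau$, and let $\xi_\tau$ be an odd multiple of $p^N/2$ in this interval. Then $\xi$ is an estimate and $|\xi_\tau-\chi_\tau|\ge p^{N+1}$. By Theorem 3.6, one oracle call decides whether $\xi_\tau<\chi_\tau$. Binary search thus finds $\chi_\tau$ exactly with polynomially many calls.

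Splitting the sets in the definition of $\chi_\tau$ according to whether they contain $\sigma$, we get
$$\chi_\tau=\big((1+p)^N-1\big)+\sum_kC_kp^k.$$
Here $1/p$ is an integer larger than $2^N\ge C_k$. So the $C_k$ are the digits of the last sum in base $1/p$. ∎

The numbers $C_k$ also count sets that contain the items added by Lemma 3.1. We remove their contribution by interpolation.

*Proof of Theorem 1.3.* Counting the perfect matchings of a graph is #P-hard [Val79]. Let the vertices be $0,\dots,2k-1$, with $k\ge2$. Give the edge $\{a,a'\}$ the weight $(k+1)^a+(k+1)^{a'}$, and put $\theta=\sum_{a=0}^{2k-1}(k+1)^a$. A sequence of $k$ edges, with repetitions allowed, has total weight $\theta$ exactly when it lists a perfect matching. Let $F(G)$ be the number of such sequences with total weight greater than $G$. The number of perfect matchings is $(F(\theta-1)-F(\theta))/k!$.

Fix $G\in\{\theta-1,\theta\}$. Every edge weight is less than $G$. Binary expansions give an addition chain of polynomial size that contains all edge weights and has largest element $G$. For $j=0,\dots,k$, apply Lemma 3.1 with $g_\tau=0$ to the list that has $j$ copies of each edge. The added items do not depend on $j$. By Lemma 5.1 we can compute the number $C_k=C_k(j)$ for each of these systems.

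Classify the sets counted by $C_k(j)$ according to which added items they contain, and according to the number $k_e$ of copies of each edge $e$. Each class contributes $\prod_e\binom j{k_e}$, a polynomial in $j$ of degree $\sum_ek_e\le k$. The degree equals $k$ exactly when no added item is used, and then the leading coefficient is $\prod_e1/k_e!$. So $C_k(j)$ is a polynomial of degree at most $k$ whose coefficient of $j^k$ is $F(G)/k!$.

Interpolation recovers $F(G)$. Thus perfect matchings can be counted in polynomial time with an NP oracle, and $\mathrm{P}^{\mathrm{NP}}=\mathrm{P}^{\#\mathrm{P}}$. ∎

## 6. Conclusions.

For a unit-demand buyer, independent two-point values can force every exactly optimal menu to be as hard to describe as any given set-partitioning polytope. Hence no polynomial-size linear or semidefinite program describes optimal menus in general. Implementing an optimal mechanism is also hard, even when a single item departs from the common high value.

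We leave three questions open. Can the logarithmic overhead in Theorem 1.2 be removed? Do superpolynomial bounds on formulations hold for menus that lose an inverse-polynomial fraction of the revenue? Is there an analogous embedding for an additive buyer with independent two-point values?

## Appendix A. A small formulation for the instance of Chen et al.

The instance in [CDO+22, section 4] has $n$ items with support $\{1,2\}$, and an item $n+1$ with support $\{0,s\}$, where $s=n+2$. Each item is high with probability $1/n^2$. For large $n$, Corollary 4.5 and Lemma 4.6 of that paper describe the optimal solutions as follows.

- The utility is $u(S)=|S\cap[n]|/n$, except that $u(\{n+1\})=1/n$.
- Type $\emptyset$ receives the uniform distribution on $[n]$.
- A type $S$ with $n+1\in S$ and $|S|\le2$ receives item $n+1$.
- Every other type $S$ receives a distribution on $S$ with probability at least $1/n$ on each item of $S\cap[n]$.

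Let the buyer choose $\mathbf x\in\mathbb R^n_{\ge0}$, $\mathbf z\in\mathbb R^{n+1}_{\ge0}$, and $\lambda\ge0$ subject to
$$x_i\le\frac{1-\lambda}n\ \ (i\in[n]),\qquad\sum_ix_i+\sum_iz_i+\lambda\le1.$$
She receives the allocation $(\mathbf x,\lambda)+\mathbf z$ and pays
$$\sum_{i\in[n]}(x_i+2z_i)+sz_{n+1}+(s-1/n)\lambda.$$
This formulation has $3n+3$ inequalities.

The part $\mathbf z$ never gives positive utility. The part $\mathbf x$ gives type $S$ at most $(1-\lambda)u(S)$, and the part $\lambda$ gives it at most $\lambda u(S)$. So no lottery in the menu gives $S$ more than $u(S)$.

On the other hand, each type can obtain the allocation listed above with utility exactly $u(S)$. Type $\emptyset$ takes $x_i=1/n$ for all $i$. A type that receives item $n+1$ outright takes $\lambda=1$. Every other type takes $x_i=1/n$ on $S\cap[n]$ and obtains the rest through $\mathbf z$. Hence the menu is optimal.
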